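# Client-Centric Confidence Intervals for Adaptively Sampled Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Many experiments end by estimating a weighted sum of $d$ means from samples whose sizes were chosen as the data arrived. When the sampling rule is unknown, the best available confidence intervals can be $\sqrt d$ times wider than the fixed-design interval. We determine how much of this loss is necessary. Following the client-centric view of Sun, Wu, Huang and Zhang, we treat each arm as a client that chooses its own workload and normalizes by its own count. We then clip the successive revisions of each arm's estimate. The resulting interval is valid under every sampling rule and at all times. Its width is an explicit function of the sorted standard errors, and we prove matching lower bounds. At a fixed confidence level, and apart from an iterated logarithm that we also show to be necessary, the worst-case price of adaptive sampling is $\Theta(d^{1/4})$. For balanced designs the price is a constant.

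## 1 Introduction

In an adaptive experiment, observations are drawn from $d$ populations, or arms, and earlier observations decide which arm is sampled next and when sampling ends. The target is often a weighted sum $\theta=\sum_i v_i\mu_i$ of the arm means. Examples are a stratified mean, the value of a policy in a bandit log, and the reward of an action in a combinatorial semi-bandit.

The standard estimator plugs in the sample means. With counts $N_i$ fixed in advance and unit noise, its error is of order $\sqrt V$, where $V=\sum_i v_i^2/N_i$. Adaptive counts raise two difficulties.

- **Biases add up.** Optional stopping can bias each sample mean by a constant fraction of its standard error, and all $d$ biases can have the same sign.
- **The rule is hidden.** Corrections based on sampling probabilities cannot be used when the data come from an undocumented algorithm or from autonomous participants.

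Call an interval **agnostic** if it is valid under every sampling rule. The known agnostic intervals [3–6] have worst-case width at least of order $\sqrt{dV}$, and the plug-in estimator cannot do better [7]. For regression with sequential design, whether such losses can be removed was posed as an open problem in [8] and answered negatively in [9, 10]. Those lower bounds use general covariates. For multi-armed designs, the optimal width between $\sqrt V$ and $\sqrt{dV}$ has, to our knowledge, remained open.

We settle this question with clipped per-arm estimates. In federated learning, Sun et al. [1] let each client choose its number of local steps and normalize its update by that number. We view each arm in the same way, and add a hard limit on how far the arm's estimate may still move. The effect of any decision to stop is then bounded deterministically.

Our contributions are as follows.

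- We construct an agnostic, anytime-valid interval of width $\mathcal O\big(\sqrt V(\sqrt u+(du)^{1/4})\big)$, where $u$ is of order $\log(1/\delta)+\log\log\max_iN_i$. In particular, the $\sqrt d$ lower bounds for regression do not extend to multi-armed designs.
- We show that this worst-case width is optimal jointly in $d$, $\delta$ and the largest count.
- We identify the optimal width for individual profiles of standard errors, up to a universal constant. For equal weights this covers every profile.

**Organization.** Section 2 gives the model and the existing intervals. Section 3 presents the method, and Section 4 states the upper and lower bounds. Section 5 evaluates them on four designs. Section 6 covers related work and Section 7 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Adaptive Sampling

Arm $i\in\{1,\dots,d\}$ holds a sequence $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$, and its $k$-th pull reveals $X_{i,k}$. The weights $v_i\neq0$ are known, and $\theta=v^\top\mu$.

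A *sampling rule* uses past observations and private randomness to choose the next arm or to stop. We require that it stop almost surely, after pulling each arm at least once. A *fixed design* is a deterministic sequence of pulls. For a count vector $N\in\{1,2,\dots\}^d$, write

$$s_i(N)=\frac{|v_i|}{\sqrt{N_i}},\qquad V(N)=\|s(N)\|_2^2,\qquad N_{\max}=\max_iN_i .$$

An interval $I$ is computed from the log of pulls and observations, possibly with extra randomness. We write $|I|$ for its length. It is **$\delta$-agnostic** if $\mathbb P(\theta\notin I)\le\delta$ for every instance in the model and every sampling rule.

### 2.2 Ellipsoid and Box Intervals

Two constructions are standard, both centered at the plug-in estimator. Projecting a confidence ellipsoid onto $v$ [4, 5] gives width

$$\mathcal O\Big(\|s\|_2\sqrt{d\log\log (e^eN_{\max})+\log(1/\delta)}\Big).\tag{1}$$

Adding one confidence sequence per arm [5, 6] gives width

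$$\mathcal O\Big(\|s\|_1\sqrt{\log(d/\delta)+\log\log (e^eN_{\max})}\Big).\tag{2}$$

Both exceed $\sqrt V$ by a factor of at least $\sqrt d$ when the $s_i$ are equal.

## 3 Client-Centric Confidence Intervals

### 3.1 Limitations of Plug-In Estimation

The fixed-design error $\sqrt V$ rests on the following premise.

> **The number of observations from an arm carries no information about their noise.**

A standard example shows what happens without it (cf. [7, Chapter 20]). Take $v_i=1$ and standard normal arms. Each arm stops after one observation if that observation is positive, and otherwise after two. Each sample mean then has bias $1/(2\sqrt{2\pi})$. The plug-in error is of order $d$, although $V\le d$. A sharper analysis of the plug-in estimator therefore cannot remove the factor $\sqrt d$.

### 3.2 Methodology

For $u\ge1$, set $m=\lceil\sqrt{du}\,\rceil$. For $s\in(0,\infty)^d$ with entries sorted as $s_{(1)}\ge\dots\ge s_{(d)}$, define

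$$\Psi_u(s)=\sqrt u\,\|s\|_2+B_u(s),\qquad B_u(s)=\sum_{k=1}^{\min\{m,d\}}s_{(k)}\sqrt{\log\frac{em}{k}}.\tag{3}$$

The first term is the fixed-design width. We will show that the second is the cost of not knowing the rule. Write $\operatorname{clip}(x,a)=\max\{-a,\min\{x,a\}\}$ and $\log_+x=\max\{0,\log x\}$.

> **Algorithm 1: CC-Estimate$(w,u)$**
>
> **Input:** target width $w>0$ and confidence parameter $u\ge1$.
>
> Set $\lambda=u/w$, $\tau=w/m$ and $a(r)=\lambda r^2+r\sqrt{8\log_+(r/\tau)}$.
>
> **At each arm $i$:**
> 1. Initialize $M_i=\Delta_{i,0}=v_iX_{i,1}$.
> 2. For $j=1,\dots,\lfloor\log_2N_i\rfloor$:
>    - form the normalized update $\Delta_{i,j}=v_i2^{-j}\sum_{k\le2^j}X_{i,k}$;
>    - set $M_i\leftarrow M_i+\operatorname{clip}\big(\Delta_{i,j}-\Delta_{i,j-1},\,a(|v_i|2^{-j/2})\big)$.
>
> **At the aggregator:** return $\hat\theta_{w,u}(N)=\sum_iM_i$.

> **Algorithm 2: CC-Interval$(\delta)$**
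>
> 1. For $l=0,1,\dots$, set $u_l=\log\frac{2(l+1)(l+2)}{\delta}$ and $w_l=2^{-l}\Psi_{u_l}(|v_1|,\dots,|v_d|)$.
> 2. Take the largest $l$ for which $\Psi_{u_l}(s(N))\le w_l$.
> 3. Return the interval $\hat\theta_{w_l,u_l}(N)\pm140\,w_l$.

#### 3.2.1 Workflow

Each arm revises its estimate whenever its sample size doubles. Without clipping, the revisions would telescope to a weighted sample mean. With clipping, early revisions usually pass unchanged and late ones are suppressed. Algorithm 2 selects a target width that the observed counts support. Neither algorithm uses the sampling rule or the order of the pulls.

#### 3.2.2 Key Algorithmic Designs

**(a) Normalized updates.** Normalization makes $\mu_i$ cancel from $\Delta_{i,j}-\Delta_{i,j-1}$. What remains is the difference of two independent, identically distributed block sums. It is symmetric even for skewed observations, so clipping it introduces no bias.

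**(b) Restraint by history.** The clipping radii are summable. An arm's estimate is therefore always within a known distance of the limit it would reach by sampling forever. These limits are unbiased, independent across arms, and unaffected by the sampling rule.

**(c) The threshold $m$.** The limits fluctuate by about $\tau\sqrt{du}\approx m\tau$ in total. Only arms with $s_i>\tau$ pay the logarithmic part of the radius. Balancing the two costs leaves the $m$ least precise arms in (3).

## 4 Coverage and Optimality Analysis

**Assumption 1 (Independent Arms).** The variables $X_{i,k}$ are independent. For each $i$ they are identically distributed in $k$, with mean $\mu_i$.

**Assumption 2 (Sub-Gaussian Noise).** For all $i$ and all $t\in\mathbb R$, $\mathbb E\,e^{t(X_{i,1}-\mu_i)}\le e^{t^2/2}$.

These are the usual assumptions for stochastic bandits. Other known sub-Gaussian scales can be absorbed into the weights.

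**Theorem 4.1 (Coverage and Width).** *Suppose Assumptions 1 and 2 hold.*

*(a) Fix $w>0$ and $u\ge1$. With probability at least $1-2e^{-u}$,*

$$|\hat\theta_{w,u}(N)-\theta|\le140\,w\quad\text{for every $N$ with }\Psi_u(s(N))\le w.$$

*(b) Fix $\delta\in(0,1)$. With probability at least $1-\delta$, the interval of Algorithm 2 contains $\theta$ simultaneously for every $N$. Its length is at most*

$$560\,\Psi_{u(N)}(s(N)),\qquad u(N)=\log(2/\delta)+2\log(3+\log_4N_{\max}).$$

The proof is in Appendix B. Because the guarantee holds for all $N$ at once, it covers every sampling rule and continuous monitoring.

The next two theorems need coverage only for unit-variance Gaussian arms. Their proofs are in Appendix C.

**Theorem 4.2 (Lower Bound for Each Profile).** *Let $\delta\le1/20$ and let $I$ be $\delta$-agnostic. Let $\min_i|v_i|\ge s_1\ge\dots\ge s_d>0$. There are a mean vector, a permutation $\omega$, and a fixed design with counts $N_{\omega(k)}=\lceil v_{\omega(k)}^2/s_k^2\rceil$, under which*

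$$\mathbb P\Big(|I|\ge\tfrac1{60}\Psi_{\log(1/\delta)}(s)\Big)\ge\tfrac12 .$$

**Theorem 4.3 (Necessity of the Iterated Logarithm).** *Let the weights be equal, let $\delta\le10^{-3}$, and let $I$ be $\delta$-agnostic. For every integer $J\ge8$ there are a mean vector and a fixed design with $N_{\max}\le d\,4^J$, under which*

$$\mathbb P\Big(|I|\ge\tfrac13\sqrt{V}\big(\sqrt{\log J}+(d\log J)^{1/4}\big)\Big)\ge\tfrac12 .$$

Let $\Gamma(d,\delta,T)$ be the infimum of all $\Gamma$ such that some $\delta$-agnostic interval has $|I|\le\Gamma\sqrt{V(N)}$ whenever $N_{\max}\le T$.

**Corollary 4.4 (The Price of Adaptive Sampling).** *For equal weights, $\delta\le10^{-3}$ and $T\ge\max\{d^2,4^{16}\}$,*

$$\Gamma(d,\delta,T)=\Theta\big(\sqrt u+(du)^{1/4}\big),\qquad u=\log(1/\delta)+\log\log T,$$

*with universal constants. The upper bound holds for all weights.*

The proof is in Appendix D.

**Remark 4.5 (In What Sense Is $\Psi$ the Optimal Width?).** Fix a profile $s$ as in Theorem 4.2, and set $u=\log(2/\delta)$ and $w=\Psi_u(s)$. Report $\hat\theta_{w,u}\pm140w$ when $\Psi_u(s(N))\le w$, and $\mathbb R$ otherwise. This interval is $\delta$-agnostic. By Lemma A.1(i), its length is at most $840\,\Psi_{\log(1/\delta)}(s)$ for every assignment of the profile to the arms. This matches Theorem 4.2.

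Algorithm 2 handles all profiles at once, at the cost of the iterated logarithm. The worst case over assignments cannot be dropped, since an interval could be tailored to one count vector in advance.

**Remark 4.6 (When Is Adaptivity Free?).** If $\max_is_i^2\le CV/d$, then Lemma A.1(ii) gives $\Psi_u(s)\le(1+2\sqrt{2C})\sqrt{uV}$. The width then has the fixed-design order, with no dimension factor. The condition can be checked from the log and need not be promised in advance.

**Remark 4.7 (What Do the Lower Bounds Assume?).** The rules in Appendix C have the true mean vector built in as a constant. An agnostic interval must be valid for each pair of instance and rule, so these rules are admissible. Guarding against them forces the interval to be wide even on some fixed designs. The lower bounds do not apply to a procedure that is told the rule.

## 5 Comparison on Benchmark Designs

The table evaluates (1), (2) and (3) analytically; we report no numerical experiments. Weights are equal, $\delta$ is constant, and iterated logarithms are omitted. Each entry is the order of the width divided by $\sqrt V$.

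| Counts | Ellipsoid | Box | This paper (optimal) |
|---|---|---|---|
| All within a factor of 2 | $\sqrt d$ | $\sqrt{d\log d}$ | $1$ |
| One equals $1$, the rest equal $d$ | $\sqrt d$ | $\sqrt{d\log d}$ | $\sqrt{\log d}$ |
| $1,2,\dots,d$ | $\sqrt d$ | $\sqrt d$ | $d^{1/4}/\sqrt{\log d}$ |
| $\sqrt d$ of them equal $1$, the rest equal $\sqrt d$ | $\sqrt d$ | $\sqrt{d\log d}$ | $d^{1/4}$ |

By Lemma A.1(ii), the new width never has larger order than (1) or (2).

## 6 Related Work

### 6.1 Confidence Sets under Arbitrary Sampling

Abbasi-Yadkori et al. [3] give self-normalized ellipsoids for adaptive regression. For multi-armed designs, Magureanu et al. [4] and Kaufmann and Koolen [5] sharpen the dependence on the horizon. The latter also project their sets onto linear functions of the means, which is the closest earlier upper bound. The union over scales in Algorithm 2 is the usual stitching device [6].

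The closest lower bounds are those of Lattimore [9], Khamaru et al. [10] and Lin et al. [11] for general adaptive regression. Theorem 4.1 shows that multi-armed designs are strictly easier.

### 6.2 Inference with Information about the Rule

The bias of adaptively collected means is studied in [12]. Adaptive weighting [13] and anytime-valid off-policy inference [14] use known sampling probabilities. Asymptotic normality can also be obtained under stability or exploration conditions on the design [15, 16]. We assume none of these.

### 6.3 Self-Determined Workloads and Borrowed Techniques

Normalization by the number of local steps is due to Wang et al. [2]. Sun et al. [1] combine it with client autonomy and server-side history. Their noise term is the analogue of $V$, and its derivation treats the step counts as unrelated to the noise. Tyurin [17] states such an independence assumption explicitly. Recent work chooses local epochs by optimal stopping [18] or allows data-dependent delays [19]. These papers concern optimization rather than interval width.

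Several of our tools have precedents. Telescoping over doubling sample sizes is familiar from multilevel Monte Carlo [20], and clipping around a historical estimate appears in robust aggregation [21]. The threshold $\sqrt d$ and the second-moment bound for sparse mixtures come from sparse detection and functional estimation [22, 23]. The weights in (3) are of the sorted-$\ell_1$ type [24].

## 7 Conclusion

We determined the order of the optimal width of agnostic confidence intervals for a weighted sum of adaptively sampled means. The worst-case dependence on the number of arms is a fourth root, and it is attained by normalized per-arm estimates with bounded revisions. The numerical constants are large and have not been optimized. The optimal width when the sampling rule is known is a separate question that we do not resolve.

# Appendix

Appendix A records properties of $\Psi$. Appendix B proves the upper bound, Appendix C the two lower bounds, and Appendix D the corollary.

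## A Properties of the Width Functional

**Lemma A.1.** *Let $u\ge1$ and $m=\lceil\sqrt{du}\,\rceil$, so that $m\le2\sqrt{du}$.*

*(i) $\Psi_u(s)$ is positively homogeneous in $s$, and nondecreasing in $u$ and in each $s_i$. Moreover $\Psi_{2u}\le3\Psi_u$.*

*(ii) $B_u(s)\le\min\big\{\sqrt{2m}\,\|s\|_2,\ \sqrt2\,m\|s\|_\infty,\ \sqrt{\log(em)}\,\|s\|_1\big\}$.*

*(iii) If $\Psi_u(s)\le w$, the radii of Algorithm 1 satisfy $\sum_ia(s_i)\le4w$.*

*Proof.* (i) Homogeneity and monotonicity are immediate. Doubling $u$ at most doubles $m$. For $k\le m$ we have $\log(2em/k)\le2\log(em/k)$. For $m<k\le\min\{2m,d\}$ we have $s_{(k)}\le s_{(k-m)}$ and $\log(2em/k)\le2$. Hence $B_{2u}\le2\sqrt2B_u$.

(ii) We have $\sum_{k\le m}\log(em/k)\le\int_0^m\log(em/x)\,dx=2m$. The first two bounds follow by Cauchy–Schwarz, and the third is immediate.

(iii) For $k\le\min\{m,d\}$ we have $ks_{(k)}\le B_u(s)\le w$, so $s_{(k)}/\tau\le m/k$. If $m<d$, this also gives $s_{(k)}\le s_{(m)}\le\tau$ for all $k>m$. Therefore

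$$\sum_is_i\sqrt{\log_+(s_i/\tau)}\le B_u(s)\le w.$$

Also $\lambda\|s\|_2^2=u\|s\|_2^2/w\le w$. Thus $\sum_ia(s_i)\le(1+\sqrt8)w\le4w$. ∎

## B Proof of Theorem 4.1

For $j\ge1$, put $r_{i,j}=|v_i|2^{-j/2}$ and

$$D_{i,j}=\Delta_{i,j}-\Delta_{i,j-1}=v_i2^{-j}\Big(\sum_{2^{j-1}<k\le2^j}X_{i,k}-\sum_{k\le2^{j-1}}X_{i,k}\Big).$$

By Assumptions 1 and 2, $D_{i,j}$ is symmetric and $\mathbb P(|D_{i,j}|>x)\le2e^{-x^2/(2r_{i,j}^2)}$. Define

$$M_i^\infty=\Delta_{i,0}+\sum_{j\ge1}\operatorname{clip}(D_{i,j},a(r_{i,j})),\qquad W_i=v_i\mu_i-M_i^\infty .$$

The series converges because the radii are summable. Each $W_i$ depends only on the sequence of arm $i$, so the $W_i$ are independent. For every $N$,

$$|\hat\theta_{w,u}(N)-\theta|\le\underbrace{\sum_i\sum_{j:\,2^j>N_i}a(r_{i,j})}_{A_1}+\underbrace{\Big|\sum_iW_i\Big|}_{A_2}.$$

The term $A_1$ is a deterministic function of $N$, and $A_2$ does not depend on $N$.

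**Bounding $A_1$.** If $2^j>N_i$ then $r_{i,j}<s_i$. The $r_{i,j}$ decrease geometrically with ratio $2^{-1/2}$, and $a(r)/r$ is nondecreasing. The inner sum is therefore at most $(2+\sqrt2)a(s_i)$. By Lemma A.1(iii),

$$A_1\le16w\qquad\text{whenever }\Psi_u(s(N))\le w.\tag{4}$$

**Bounding the moments of $W_i$.** Drop the index $i$, and let $G_j=D_j-\operatorname{clip}(D_j,a(r_j))$. The strong law of large numbers gives $\Delta_j\to v\mu$ almost surely, so $W=\sum_jG_j$.

We have $a(r)^2/(2r^2)\ge\lambda^2r^2/2+4\log_+(r/\tau)$. Hence, for $x\ge0$,

$$\mathbb P(|G_j|>x)\le2e^{-(a(r_j)+x)^2/(2r_j^2)}\le2\phi(r_j)\,e^{-x^2/(2r_j^2)},$$

where $\phi(r)=e^{-\lambda^2r^2/2}\min\{1,\tau/r\}^4$. Integrate this tail against $qx^{q-1}$, and use the bound $\int_0^\infty t^ye^{-t}dt\le y^y$ for $y\ge1$. For integers $q\ge2$ we obtain

$$\|G_j\|_{L^q}\le\big(2\phi(r_j)\big)^{1/q}\,r_j\sqrt q.\tag{5}$$

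For $q=2$, the right side is at most $2\min\{r_j,\tau^2/r_j\}$. Summing the two geometric series gives $\sum_j\|G_j\|_{L^2}\le4(2+\sqrt2)\tau\le14\tau$. In particular $\sum_j G_j$ converges in $L^2$. Each $G_j$ is symmetric, so $\mathbb EW=0$.

For $q\ge3$, set $\alpha=1-2/q\in[1/3,1)$ and $y_j=\lambda r_j/\sqrt q$. Since $\min\{1,\tau/r\}^4\le(\tau/r)^2$, inequality (5) gives

$$\|G_j\|_{L^q}\le2^{1/3}\,q\,\tau^{2/q}\lambda^{-\alpha}\,y_j^\alpha e^{-y_j^2/2}.$$

The factor $y^\alpha e^{-y^2/2}$ is at most $y^{1/3}$ for $y\le1$, and at most $2/(ey)$ for $y>1$. Therefore

$$\sum_jy_j^\alpha e^{-y_j^2/2}\le\frac1{1-2^{-1/6}}+\frac{2(2+\sqrt2)}e<11.7 .$$

Minkowski's inequality, which needs no independence across $j$, now yields

$$\mathbb E|W|^q\le(15q)^q\,\tau^2\lambda^{2-q}\qquad\text{for all integers }q\ge2.\tag{6}$$

**Bounding $A_2$.** Let $\gamma=\lambda/(30e)$. Using $\mathbb EW_i=0$, inequality (6) and $q^q\le e^qq!$,

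$$\mathbb E\,e^{\pm\gamma W_i}\le1+\tau^2\lambda^2\sum_{q\ge2}2^{-q}\le e^{\tau^2\lambda^2/2}.$$

Since $d\tau^2\lambda^2=du^2/m^2\le u$, independence gives $\mathbb E\exp(\pm\gamma\sum_iW_i)\le e^{u/2}$. By Markov's inequality, with probability at least $1-2e^{-u}$,

$$A_2\le\frac{3u}{2\gamma}=45e\,w<123\,w .$$

Together with (4), this proves part (a).

**Choosing the scale.** Each $u_l$ exceeds $1$, and $\sum_{l\ge0}2e^{-u_l}=\delta$. With probability at least $1-\delta$, part (a) thus holds for all pairs $(w_l,u_l)$ at once. This gives coverage for every $N$.

For the length, note that $|v_i|/\sqrt{N_{\max}}\le s_i\le|v_i|$. By Lemma A.1(i), the index $l=0$ passes the test in Algorithm 2, and every index that passes satisfies $2^l\le\sqrt{N_{\max}}$. So a largest passing index $l$ exists. The index $l+1$ fails, and hence

$$w_l\le2w_{l+1}<2\Psi_{u_{l+1}}(s)\le2\Psi_{u(N)}(s).$$

The length is $280w_l$, which proves part (b). ∎

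## C Proofs of Theorems 4.2 and 4.3

All arms in this appendix are Gaussian with unit variance. Changing the sign of some arms if necessary, we assume $v_i>0$. Let $F_{\mathsf D,\nu}$ be the law of the log under the fixed design $\mathsf D$ and mean vector $\nu$. Each law below also includes the independent randomness of $I$.

### C.1 From Coverage to Length

**Lemma C.1.** *Let $\mathsf D$ be drawn from a distribution on finitely many fixed designs, and attach a vector $b_{\mathsf D}\in[0,\infty)^d$ to each. Suppose that for every $\mu\in\mathbb R^d$ and $\epsilon\in\{-1,1\}$,*

$$\mathbb E_{\mathsf D}\,F_{\mathsf D,\,\mu+\epsilon b_{\mathsf D}}(v^\top\mu\notin I)\le0.24 .$$

*Then $F_{\mathsf D,\nu}(|I|\ge2v^\top b_{\mathsf D})\ge1/2$ for some $\nu$ and some $\mathsf D$ in the support.*

*Proof.* Let $g^\epsilon_{\mathsf D}(\nu)=F_{\mathsf D,\nu}(v^\top\nu-\epsilon v^\top b_{\mathsf D}\notin I)$. The hypothesis reads $\mathbb E_{\mathsf D}\,g^\epsilon_{\mathsf D}(\mu+\epsilon b_{\mathsf D})\le0.24$.

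Average over $\mu\in[-A,A]^d$. A fixed translation changes the average of a $[0,1]$-valued function by $o(1)$ as $A\to\infty$. For large $A$, the average of $\mathbb E_{\mathsf D}(g^{+1}_{\mathsf D}+g^{-1}_{\mathsf D})$ over the cube is therefore below $1/2$.

Choose $\mathsf D$ and $\nu$ at which the sum is below $1/2$. With probability at least $1/2$, the interval then contains both points $v^\top\nu\pm v^\top b_{\mathsf D}$. ∎

### C.2 Proof of Theorem 4.2

Put $u=\log(1/\delta)$ and $n_{i,k}=\lceil v_i^2/s_k^2\rceil$. These counts are nondecreasing in $k$. Since $v_i\ge s_k$, we have $v_i/\sqrt{n_{i,k}}\ge s_k/\sqrt2$.

**The designs.** A permutation $\omega$ defines a fixed design with $d$ stages. At stage $k$, the active arms are $R_k=\{\omega(k),\dots,\omega(d)\}$. In increasing order of index, each $i\in R_k$ is brought to $n_{i,k}$ observations. Arm $\omega(k)$ then retires.

Given $h\in[0,\infty)^d$, define $b_\omega$ by $(b_\omega)_{\omega(k)}=h_k/\sqrt{n_{\omega(k),k}}$. Then

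$$2v^\top b_\omega\ge\sqrt2\sum_kh_ks_k.\tag{7}$$

Fix $\mu$ and $\epsilon$. Let $Q$ be the joint law of a uniformly random $\omega$ and a log drawn from $F_{\omega,\mu+\epsilon b_\omega}$.

**A change of measure.** Suppose some sampling rule, run on means $\mu$, produces a law $P$ for the pair ($\omega$, log) with $\mathrm{KL}(Q\|P)\le u/40$. The event $E=\{v^\top\mu\notin I\}$ has $P(E)\le\delta$. Apply the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$ with $f=\frac u2\mathbf 1_E$. Since $\delta\le1/20$,

$$Q(E)\le\frac2u\Big(\frac u{40}+\log(1+\sqrt\delta)\Big)<0.2 .$$

If such a rule exists for every $\mu$ and $\epsilon$, then Lemma C.1 and (7) give a fixed design and a mean vector with

$$\mathbb P\Big(|I|\ge\sqrt2\sum_kh_ks_k\Big)\ge\frac12.\tag{8}$$

We apply this with two choices of $h$.

**The fixed-design term.** Take $h_k=\sqrt{u/20}\,s_k/\|s\|_2$, and let the rule pick $\omega$ uniformly without looking at the data. Then $\mathrm{KL}(Q\|P)=\|h\|_2^2/2=u/40$. The length in (8) is $\sqrt{u/10}\,\|s\|_2$.

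**The selection term.** Suppose $m\le d/2$. Let $\kappa=1/42$. Take $h_k=\kappa\sqrt{\log(em/k)}$ for $k\le m$, and $h_k=0$ otherwise.

The rule runs the stages above but chooses the retiring arm from the data. At stage $k$ it computes, for each $i\in R_k$,

$$Z_{i,k}=\epsilon\,n_{i,k}^{-1/2}\sum_{t\le n_{i,k}}(X_{i,t}-\mu_i),$$

and retires $i$ with probability proportional to $e^{h_kZ_{i,k}}$.

Let $\varphi$ be the density of the observations under $F_{\omega,\mu}$. The densities of $P$ and $Q$ are respectively

$$\varphi\prod_{k=1}^d\frac{e^{h_kZ_{\omega(k),k}}}{\sum_{i\in R_k}e^{h_kZ_{i,k}}}\qquad\text{and}\qquad\varphi\prod_{k=1}^d\frac{e^{h_kZ_{\omega(k),k}-h_k^2/2}}{d-k+1}.$$

The factors for the retiring arms cancel, which leaves

$$\frac{dQ}{dP}=\prod_{k=1}^d\ \frac1{d-k+1}\sum_{l\ge k}e^{h_kZ_{\omega(l),k}-h_k^2/2}.$$

Under $Q$, given $\omega$ and for $l\ge k$, the variable $Z_{\omega(l),k}$ is Gaussian with variance $1$ and mean $h_l\sqrt{n_{\omega(l),k}/n_{\omega(l),l}}\le h_l$. Each summand therefore has expectation at most $e^{h_kh_l}$. Apply Jensen's inequality to each factor, then $\log x\le x-1$, and use $d-k+1\ge d/2$ for $k\le m$. This gives

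$$\mathrm{KL}(Q\|P)\le\frac2d\sum_{k\le l\le m}\big(e^{h_kh_l}-1\big).$$

The AM–GM inequality gives $h_kh_l\le\kappa^2\log(em/\sqrt{kl})$. Convexity gives $e^{\kappa^2x}-1\le\kappa^2e^x$. Also $\sum_{k\le l\le m}(kl)^{-1/2}\le2m$. Consequently

$$\mathrm{KL}(Q\|P)\le\frac{4e\kappa^2m^2}{d}\le16e\kappa^2u\le\frac u{40}.$$

The length in (8) is $\sqrt2\,B_u(s)/42$.

**Merging the two terms.** If $m\le d/2$, use the choice of $h$ that corresponds to the larger term of (3). The length is at least $\sqrt2\,\Psi_u(s)/84\ge\Psi_u(s)/60$.

If $m>d/2$, then $2\sqrt{du}>d/2$, so $d<16u$ and $m<8u$. Lemma A.1(ii) gives $\Psi_u(s)\le5\sqrt u\,\|s\|_2$. The first choice of $h$ then gives length at least $\Psi_u(s)/16$. ∎

### C.3 Proof of Theorem 4.3

By scaling, take $v_i=1$. Put $u=\log J>2$, and choose

$$(p,h)=\begin{cases}\big(\sqrt{u/(2d)},\ 1\big)&\text{if }u\le2d,\\[2pt]\big(1,\ \sqrt{u/d}\big)&\text{if }u>2d.\end{cases}$$

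In both cases $dp\ge1$. The function $\Lambda(\rho)=\big(1+p^2(e^{\rho h^2}-1)\big)^d$ is convex on $[0,1]$, with $\Lambda(0)=1$ and $\Lambda(1)\le J$. Hence $\Lambda(\rho)\le1+\rho J$.

**The designs.** For $j\in\{1,\dots,J\}$ and $S\subseteq\{1,\dots,d\}$, the design $(j,S)$ brings all arms successively to $4,4^2,\dots,4^j$ observations. It then brings the arms outside $S$ to $d\,4^j$ observations. Within each step, arms are pulled in increasing order of index. Set $b_{j,S}=h2^{-j}\mathbf 1_S$ and $\pi(S)=p^{|S|}(1-p)^{d-|S|}$.

**The rule.** Fix $\mu$ and $\epsilon$, and define

$$Z_{i,j}=\epsilon2^{-j}\sum_{t\le4^j}(X_{i,t}-\mu_i),\qquad\ell_{j,S}=\prod_{i\in S}e^{hZ_{i,j}-h^2/2},\qquad L_j=\sum_S\pi(S)\,\ell_{j,S}.$$

Let $\eta=\sqrt{\delta/3}/J$. When all arms have $4^j$ observations, the rule *triggers* with probability $\min\{1,\eta L_j\}$. On triggering, it draws $S$ with probability $\pi(S)\ell_{j,S}/L_j$, completes the design $(j,S)$, and stops. If it never triggers, it stops after stage $J$.

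Expectations below are under means $\mu$. The variables $Z_{i,j}$ and $Z_{i,k}$ are standard normal with correlation $2^{-|j-k|}$. Since $L_j=\prod_i(1-p+pe^{hZ_{i,j}-h^2/2})$, we get $\mathbb E L_jL_k=\Lambda(2^{-|j-k|})$. Therefore

$$\sum_{k\le j}\mathbb E L_jL_k\le3J.\tag{9}$$

**Bounding the miss probability.** Given all the $X_{i,t}$, the probability that the rule triggers at stage $j$ is

$$\min\{1,\eta L_j\}\prod_{k<j}\big(1-\min\{1,\eta L_k\}\big)\ \ge\ \eta L_j\Big(1-\eta\sum_{k\le j}L_k\Big).$$

Here we used $\min\{1,x\}/x\ge1-x$, together with $\prod_kc_k\ge1-\sum_k(1-c_k)$ for $c_k\in[0,1]$.

Let $E_{j,S}$ be the event that the interval computed from design $(j,S)$ misses $v^\top\mu$. The factor $\ell_{j,S}$ is the likelihood ratio of $F_{(j,S),\mu+\epsilon b_{j,S}}$ to $F_{(j,S),\mu}$. Thus

$$q_j:=\mathbb E\sum_S\pi(S)\,\ell_{j,S}\mathbf 1_{E_{j,S}}=\sum_S\pi(S)\,F_{(j,S),\,\mu+\epsilon b_{j,S}}(v^\top\mu\notin I).$$

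The sum inside the expectation lies between $0$ and $L_j$. Coverage under the rule and (9) now give

$$\delta\ge\eta\sum_{j=1}^J\Big(q_j-\eta\sum_{k\le j}\mathbb E L_jL_k\Big)\ge\eta\sum_{j=1}^Jq_j-3\eta^2J^2 .$$

By the choice of $\eta$, we obtain $J^{-1}\sum_jq_j\le2\sqrt{3\delta}<0.11$.

**Bounding the length.** A binomial variable with parameters $(d,p)$ is at least $\lfloor dp\rfloor$ with probability at least $1/2$ [25]. Draw $j$ uniformly, and draw $S$ from $\pi$ conditioned on $|S|\ge\lfloor dp\rfloor$. The hypothesis of Lemma C.1 then holds with $0.22$.

Every design in the support has $|S|\ge\max\{1,dp/2\}$ and $V\le(|S|+1)4^{-j}\le2|S|4^{-j}$. The lemma gives length at least

$$2h2^{-j}|S|\ge h\sqrt{2|S|V}\ge h\sqrt{dp\,V}.$$

This equals $(du/2)^{1/4}\sqrt V$ when $u\le2d$, and $\sqrt{uV}$ when $u>2d$. In both cases it is at least $\frac13\sqrt V\big(\sqrt u+(du)^{1/4}\big)$. ∎

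## D Proof of Corollary 4.4

Write $f(x)=\sqrt x+(dx)^{1/4}$.

**Upper bound.** Lemma A.1(ii) gives $\Psi_x(s)\le2f(x)\|s\|_2$ for $x\ge1$. When $N_{\max}\le T$, we have $u(N)=\mathcal O(u)$. Theorem 4.1(b) gives $\Gamma=\mathcal O(f(u))$ for all weights.

**Lower bound in $\delta$.** Take $v_i=1$, $u_1=\log(1/\delta)$ and $k_0=\min\{d,\lceil\sqrt{du_1}\,\rceil\}$. Apply Theorem 4.2 to the profile with $k_0$ counts equal to $1$ and the rest equal to $d$. For this profile $V\le2k_0$ and $B_{u_1}(s)\ge k_0$, so

$$\Psi_{u_1}(s)\ge\sqrt V\big(\sqrt{u_1}+\sqrt{k_0/2}\big).$$

If $u_1\le d$, then $k_0\ge\sqrt{du_1}$. Otherwise $\sqrt{u_1}\ge(du_1)^{1/4}$. In either case $\Gamma=\Omega(f(u_1))$.

**Lower bound in $T$.** Let $J=\lfloor\frac12\log_4T\rfloor$. Then $J\ge8$ and $d\,4^J\le T$. Theorem 4.3 gives $\Gamma=\Omega(f(\log\log T))$.

Since $f$ is subadditive, the two lower bounds together give $\Gamma=\Omega(f(u))$. ∎
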